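# A sharp error law for box-constrained deblurring of Markov random field images

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Imposing box constraints during deblurring often gives a higher PSNR than projecting an unconstrained restoration onto the dynamic range. We quantify this effect for periodic blur and Markov random field images with bounded local interactions. Suppose that the fraction of pixels within distance $r$ of the ends of the range grows at a power rate strictly between 0 and 2. We prove that the mean squared error of box-constrained maximum likelihood is determined, up to constants, by one scalar equation, and that no estimator has an error of smaller order. This holds for every image size and every level of Gaussian noise, or of Poisson noise with background. The constants depend on the nonnegative point spread function only through its peak value. If the field also satisfies a Poincaré inequality and the transfer function has a power-type singularity, projecting a smoothed total variation (TV) restoration is polynomially worse for large images and small Gaussian noise $\sigma$, whatever the smoothing parameter. For horizontal motion blur and the smoothed TV prior, the constrained error has order $\sigma^{4/3}$ and the projected error has order at least $\sigma$.**

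Keywords: Box constraints, image restoration, penalized likelihood, Bayes risk, total variation.

## I. Introduction

Pixel values lie in a known interval. A restoration method can impose this interval as a box constraint, or it can ignore it and project the result at the end. Projection is cheaper, so the case for constrained solvers, such as those of Chan and Ma [1] and of Beck and Teboulle [2], rests on better restorations.

Chan and Ma report gains of up to 1.1 dB over projected TV restorations. Their gains were largest on images with many black or white pixels, and negligible on some others. This leaves open how large the gain can be, which properties of the image and blur decide it, and whether constrained maximum likelihood obtains all that is available. Even its sign is not automatic, since tightening a convex constraint can increase the risk of least squares [3].

The closest theory that we know concerns either sparse objects or random matrices. Positivity is known to stabilize the recovery of nearly black objects [4], [5], and sparse signals can be recovered exactly from a noiseless moving average [6]. For random measurement matrices there are sharp results on box-constrained recovery [7], [8] and on the optimal sensitivity to noise [9]. These results do not give the error for a dense image under a fixed blur. In that setting it has been observed numerically that positivity restores null-space components of high-contrast images, but not of images on a raised background [10].

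We answer the three questions for Markov random fields with bounded local interactions, which include the TV prior behind the penalized likelihood of [1]. Let $a_1,\dots,a_n$ be the singular values of a periodic blur, let $\sigma$ be the noise level, and let $p(r)$ measure the fraction of pixels within $r$ of the ends of the range. When $p$ grows at a power rate between 0 and 2, the constrained restoration has root mean squared error of the order of the solution $r$ of

$$\frac1n\sum_{l=1}^n\frac{1}{a_l^2r^2/\sigma^2+p(r)}=1. \tag{1}$$

No estimator does better in order, even one that knows the law of the image. Equation (1) says that the fraction of frequencies lost to the blur equals the fraction of pixels lying within one error of a bound.

For blurs with a power-type singularity and fields with a Poincaré inequality, we also prove that projected smoothed TV restoration cannot beat the order of the Wiener filter. If $p(r)\asymp r^\alpha$ with $0<\alpha<2$, the gain in dB from the constraint therefore tends to infinity as the Gaussian noise vanishes. If $\alpha>2$, every method has a bounded gain over a linear filter. The same threshold $\alpha=2$ separates regular from nonregular location problems in statistics [11].

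Section II describes the model. Section III proves the error law, and Section IV treats projection. Explicit rates are given in Section V and conclusions in Section VI.

## II. The model

Images have $n=N^2$ pixels on a periodic grid, and the dynamic range is $[0,1]$. Fix a number $K\ge1$. The matrix $A$ is convolution with a point spread function (PSF) $k\ge0$ satisfying $\sum_i k_i=1$ and $\max_i k_i\ge1/K$. Thus $0\le a_l\le1$. Except in Section III-C, we observe

$$\mathbf y=A\mathbf x+\sigma\boldsymbol\xi,$$

where $\boldsymbol\xi$ is standard Gaussian and independent of $\mathbf x$. For a restoration $\mathbf z$, put $\mathrm{MSE}(\mathbf z)=\mathbb E\|\mathbf z-\mathbf x\|^2/n$. Let $\mathrm{MSE}^*$ be its infimum over all functions of $\mathbf y$.

The box-constrained restoration $\hat{\mathbf x}^\lambda$ is any measurable minimizer over $[0,1]^n$ of

$$\Phi(\mathbf z)=\tfrac12\|\mathbf y-A\mathbf z\|^2+\lambda\mathcal J(\mathbf z),\qquad\lambda\ge0. \tag{2}$$

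We assume $|\mathcal J(\mathbf z)-\mathcal J(\mathbf z')|\le K\sqrt n\,\|\mathbf z-\mathbf z'\|$. For $K\ge3$ this includes the TV penalty

$$\mathcal J(\mathbf z)=\sum_j\phi(D_j\mathbf z),\qquad \phi(v)=\sqrt{|v|^2+\beta},\qquad\beta\ge0, \tag{3}$$

where $D_j\mathbf z\in\mathbb R^2$ contains the two forward differences at pixel $j$.

Write $d(s)=\min\{s,1-s\}$. The image is assumed throughout to have the following property.

*Property A:*

1) The law of $\mathbf x$ on $[0,1]^n$ is proportional to $e^{-U(\mathbf x)}\prod_i\pi(dx_i)$. The function $U$ is shift invariant and $K$-Lipschitz in each pixel. It is a sum of terms, each involving only pixels within distance $K$ of one another.
2) The probability measure $\pi$ may have atoms at 0 and 1. On $(0,1)$ it has a positive $C^1$ density $f$, with $f(1/2)\ge1/K$ and $|f'|\le Kf/d$.
3) With $p(r)=\pi([0,r])$, we have $\pi([1-r,1])\le Kp(r)$ for $0<r\le1$.

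Item 3 says that black is the heavier end of the range, up to a constant. Item 1 implies that, given any set of other pixels,

$$\text{the law of }x_i\text{ has density between }e^{-K}\text{ and }e^{K}\text{ with respect to }\pi. \tag{4}$$

Hence $p(r)$ is comparable to the expected fraction of pixels with $d(x_i)\le r$.

Where stated, we use the following growth conditions for $0<r\le R\le1$, with $0<\alpha_1\le\alpha_2<2$:

$$p(R)\le K(R/r)^{\alpha_2}p(r), \tag{5}$$

$$p(R)\ge K^{-1}(R/r)^{\alpha_1}p(r). \tag{6}$$

Condition (5) allows atoms, that is, exactly saturated pixels. Condition (6) excludes them.

Let $G(r)$ be the left side of (1), and define

$$V(t)=\frac1n\sum_l\frac{t^2}{a_l^2+t^2},\qquad \Lambda(r)=\sum_{j\ge0:\ 2^jr\le1}(j+1)\frac{p(r)}{p(2^jr)}.$$

Then $G(r)=V(\sigma\sqrt{p(r)}/r)/p(r)$. The quantity $V(\sigma)$ is the error of the Wiener filter for a white image of unit variance.

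The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $K,\alpha_1,\alpha_2$ unless stated otherwise. We have $1\le\Lambda(r)\lesssim\log^2(e/r)$ in general, and $\Lambda(r)\lesssim1$ under (6).

## III. Error properties

### A. The constrained restoration

Fix $r\in(0,1]$ and abbreviate $p(r),G(r),\Lambda(r)$ to $p,G,\Lambda$. Put

$$\kappa=p/r^2,\qquad M=\sigma^{-2}A^\top A+\kappa I.$$

The matrix $M^{-1}$ is circulant, with diagonal entries $r^2G$. For any random $\mathbf z\in[0,1]^n$, define

$$\mathbf h=\mathbf z-\mathbf x,\quad \mathbf e=(\mathbf y-A\mathbf z)/\sigma,\quad \mathbf g=\sigma^{-1}M^{-1}A^\top\boldsymbol\xi,\quad \mathbf w=\mathbf h-\mathbf g,$$

$$\rho^2=\mathbb E\|\mathbf h\|^2/n,\qquad \varepsilon^2=\mathbb E\|\mathbf e\|^2/n,\qquad Q=\mathbb E\,\mathbf w^\top M\mathbf w/n.$$

Until Lemma 3 we use only that, given $\mathbf x$, the $\xi_j$ are independent and centered, with fourth moments at most $C$.

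Each row of $\sigma^{-1}M^{-1}A^\top$ has squared norm at most $r^2G$, so $\mathbb E[g_i^4\mid\mathbf x]\lesssim r^4G^2$. Since circulant matrices commute, $A\mathbf w/\sigma=\kappa M^{-1}\boldsymbol\xi-\mathbf e$. Moreover, $\kappa^2\operatorname{tr}M^{-2}\le npG$. Consequently, if $G\le1$,

$$Q\lesssim p+\varepsilon^2+p\rho^2/r^2. \tag{7}$$

The main difficulty is that the error $\mathbf w$ depends on which pixels are near the bounds. Our first lemma limits this dependence. Its proof uses the Gaussian smoothing device of PAC-Bayesian analysis; see, for example, [12].

*Lemma 1:* Let $\tau>0$, and let $\mathbf v\sim\mathcal N(0,\tau^2M^{-1}/(r^2G))$ be independent of everything else, so that each $v_i$ has variance $\tau^2$. For a Borel set $E\subset[0,1]\times\mathbb R$, write $E_t=\{s:(s,t)\in E\}$ and

$$P_1=\frac1n\sum_i\mathbb P(x_i\in E_{w_i+v_i}),\qquad P_2=\frac1n\sum_i\mathbb E\,\pi(E_{w_i+v_i}).$$

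Then $P_1\lesssim P_2+QGr^2/\tau^2$ and $P_2\lesssim P_1+QGr^2/\tau^2$.

*Proof:* Given $\mathbf x$, the law of $\mathbf w+\mathbf v$ is a mixture of translates of the law of $\mathbf v$. By convexity, the relative entropy of $(\mathbf x,\mathbf w+\mathbf v)$ with respect to $(\mathbf x,\mathbf v)$ is at most $H=nQGr^2/(2\tau^2)$. The variational formula for relative entropy gives

$$\mathbb E\,\Theta(\mathbf x,\mathbf w+\mathbf v)\le H+\log\mathbb E\,e^{\Theta(\mathbf x,\mathbf v)}$$

for bounded $\Theta$. Apply this to

$$\Theta(\mathbf x,\mathbf t)=\sum_i\big[1_{E_{t_i}}(x_i)-(e-1)e^K\pi(E_{t_i})\big]$$

and to

$$\Theta(\mathbf x,\mathbf t)=\sum_i\big[(1-e^{-1})e^{-K}\pi(E_{t_i})-1_{E_{t_i}}(x_i)\big].$$

In both cases, conditioning on one pixel at a time and using (4) gives $\mathbb E\,e^{\Theta(\mathbf x,\mathbf t)}\le1$ for every fixed $\mathbf t$. ■

Next we show that every image in the box which fits the data closely is accurate.

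*Lemma 2:* There is $c_0>0$ such that, if $\Lambda G\le c_0$, then $\sigma\le r$ and every $\mathbf z$ in the box satisfies

$$\rho^2/r^2\lesssim1+\varepsilon^2+\Lambda G\,\varepsilon^2/p. \tag{8}$$

*Proof:* Take $c_0\le1/2$. Since $G\ge(r^2/\sigma^2+1)^{-1}$, we have $\sigma\le r$.

For $R=2^jr\le1$, apply Lemma 1 with

$$\tau^2=\frac{R^2}{5(j+1)},\qquad E=[0,R]\times(-\infty,-3R).$$

The constraint $x_i+g_i+w_i\ge0$ shows that, if $x_i\le R$ and $w_i+v_i<-3R$, then $g_i>R$ or $v_i<-R$. Given $\mathbf x$, the latter two events have total probability at most $C16^{-j}+e^{-5(j+1)/2}\lesssim8^{-j}$. Hence $P_1\lesssim8^{-j}p(R)$.

By the symmetry of $v_i$,

$$P_2\ge\frac{p(R)}{2n}\sum_i\mathbb P(w_i<-3R).$$

Also $\mathbb P(g_i<-R)\lesssim8^{-j}$. Lemma 1 therefore gives

$$\frac1n\sum_i\mathbb P(h_i<-4R)\lesssim8^{-j}+\frac{(j+1)QGr^2}{R^2p(R)}.$$

Write $\mathbf h=\mathbf h_+-\mathbf h_-$ with nonnegative parts of disjoint support. Multiply the last inequality by $R^2$ and sum over $j$. Since $|h_i|\le1$, this yields

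$$\mathbb E\|\mathbf h_-\|^2/n\lesssim r^2(1+\Lambda GQ/p).$$

For the positive part we use the nonnegativity of the PSF, in the spirit of the self-regularizing property of [5]:

$$\|\mathbf h_+\|\le K\|A\mathbf h_+\|\le K(\|A\mathbf h\|+\|\mathbf h_-\|).$$

Here $A\mathbf h=\sigma(\boldsymbol\xi-\mathbf e)$ and $\sigma\le r$. Together with (7), we obtain

$$\rho^2/r^2\lesssim1+\varepsilon^2+\Lambda G(1+\varepsilon^2/p+\rho^2/r^2).$$

For small $c_0$, the last term can be moved to the left. ■

It remains to show that least squares fits the data this closely. Its residual is governed by the number of active constraints, through the degrees-of-freedom argument of [13]. Lemma 1 bounds that number.

*Lemma 3:* Assume (5) and Gaussian noise. If $c_0$ is small enough and $\Lambda G\le c_0$, then $\mathbf z=\hat{\mathbf x}^0$ satisfies $\varepsilon^2\lesssim p$ and $\rho\lesssim r$.

*Proof:* Let $\Pi$ be the Euclidean projection onto $A[0,1]^n$, so that $A\mathbf z=\Pi(\mathbf y)$. Optimality gives $\varepsilon\le1$ and $\langle\mathbf e,A\mathbf h\rangle\ge0$. Hence, by Gaussian integration by parts,

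$$\mathbb E\|\mathbf e\|^2\le\mathbb E\langle\boldsymbol\xi,\mathbf e\rangle=\mathbb E\operatorname{tr}(I-\Pi'(\mathbf y)).$$

Let $S=\{i:z_i\in\{0,1\}\}$. If $\boldsymbol\delta$ is small and supported outside $S$, then $\mathbf z+\boldsymbol\delta$ satisfies the optimality conditions for the data $\mathbf y+A\boldsymbol\delta$. Thus $\Pi'$, which exists almost everywhere and is positive semidefinite, is the identity on a subspace of dimension at least $n-|S|-\dim\ker A$. Since $\dim\ker A\le npG$,

$$\varepsilon^2\le\mathbb E|S|/n+pG.$$

For $i\in S$ we have $d(x_i)\le|h_i|$, so $d(x_i)\le2|g_i|$ or $d(x_i)\le2|w_i|$. By (5) and item 3 of Property A,

$$\pi\{d\le t\}\lesssim p(1+t^2/r^2)\qquad(t\ge0).$$

As $\mathbf g$ is independent of $\mathbf x$, the first alternative has probability $O(p)$.

For the second, take $\tau=r$ and $E_t=\{s:d(s)\le2|t|\}$ in Lemma 1. With probability at least $1/2$, adding $v_i$ does not decrease $|w_i|$. The second alternative therefore has average probability at most

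$$2P_1\lesssim p(1+\rho^2/r^2)+QG.$$

Using (7) and absorbing the term $G\varepsilon^2$, we get $\varepsilon^2\lesssim p(1+\rho^2/r^2)$. Substitution in (8), with $\varepsilon\le1$, gives

$$\rho^2/r^2\lesssim1+\Lambda G(1+\rho^2/r^2).$$

Both claims follow when $c_0$ is small. ■

*Theorem 1:* Assume (5). If $\Lambda(r)G(r)\le c_0$, then

$$\mathrm{MSE}(\hat{\mathbf x}^\lambda)\lesssim r^2\Big(1+\frac{\lambda r}{\sigma^2p(r)}\Big)^2.$$

The same bound holds for any point of the box whose objective value exceeds the minimum by at most $n\sigma^2p(r)$.

*Proof:* Put $m=\lambda r/(\sigma^2p)$. Compare the objective value of the point with that of $\hat{\mathbf x}^0$. Lemma 3 and the Lipschitz bound on $\mathcal J$ give $\varepsilon^2/p\lesssim1+m(1+\rho/r)$. By (8), $\rho^2/r^2\lesssim1+m+m\rho/r$. Thus $\rho/r\lesssim1+m$. ■

### B. A lower bound for all estimators

We use the van Trees inequality [14] in the following form. Suppose that a parameter has a compactly supported Lipschitz prior density with Fisher matrix $F_0$, and that the Fisher matrix of the data is at most $F_1$. Then every estimator has total mean squared error at least $\operatorname{tr}(F_0+F_1)^{-1}$.

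Our prior need not have a finite Fisher matrix. We obtain one by revealing the pixels near the bounds.

*Theorem 2:* For $0<r\le1/8$, let $\mathcal I(r)=\int\max\{d,r\}^{-2}d\pi$. Then

$$\mathrm{MSE}^*\ge\frac cn\sum_l\frac1{a_l^2/\sigma^2+\mathcal I(r)}-Cr^2. \tag{9}$$

Also $\mathrm{MSE}^*\gtrsim\min\{\sigma^2,1\}$.

*Proof:* Put $\chi(s)=\min\{1,(d(s)/r-1)_+\}^2$. Given $\mathbf x$, reveal each pixel independently with probability $1-\chi(x_i)$. This can only help the estimator. Let $S$ be the revealed set and $F$ its complement. By (4),

$$\mathbb E|S|/n\lesssim\pi\{d\le2r\}\le4r^2\mathcal I(r).$$

Given $(S,\mathbf x_S)$, the density of $\mathbf x_F$ is proportional to $e^{-U}\prod_{i\in F}(\chi f)(x_i)$. It is Lipschitz and compactly supported. Its scores are

$$s_i=-\partial_iU+(\chi f)'(x_i)/(\chi f)(x_i).$$

Property A gives $\int\chi f\ge\pi([1/4,3/4])\gtrsim1$. Since $\chi'^2/\chi\le4r^{-2}$ on $\{r<d<2r\}$, and $\chi'$ vanishes elsewhere, the conditional second moment of $s_i$ is at most a constant times

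$$1+r^{-2}\pi\{d\le2r\}+\int_{d>r}d^{-2}\,d\pi\lesssim\mathcal I(r).$$

The score $s_i$ has mean zero given the other pixels. Also, $s_j$ does not involve $x_i$ when $i$ and $j$ are more than $K$ apart. Each row of the prior Fisher matrix thus has $O(1)$ nonzero entries, and this matrix is at most $\kappa_1I$ with $\kappa_1=C\mathcal I(r)$.

Put $B=\sigma^{-2}A^\top A$. The van Trees inequality and Cauchy interlacing bound the conditional squared error from below by

$$\operatorname{tr}(B_{FF}+\kappa_1I)^{-1}\ge\operatorname{tr}(B+\kappa_1I)^{-1}-|S|/\kappa_1.$$

Taking expectations proves (9). For $r=1/8$, the left side is also at least $|F|/(\sigma^{-2}+C)$, and $\mathbb E|F|\gtrsim n$. This proves the last claim. ■

The two bounds match, which gives our main result.

*Theorem 3:* Assume Property A, (5) and (6). For every PSF as in Section II, every $N$ and every $\sigma>0$, equation (1) has a unique root $r_*\in(0,1)$, and

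$$c\,r_*^2\le\mathrm{MSE}^*\le\mathrm{MSE}(\hat{\mathbf x}^\lambda)\le C\,r_*^2\qquad\text{for }0\le\lambda\le K\sigma^2p(r_*)/r_*.$$

*Proof:* There are no atoms, so $G$ is continuous. It is strictly decreasing, with $G(0+)=\infty$ and $G(1)<1$. Condition (6) implies

$$G(R)\le K(r/R)^{\alpha_1}G(r)\qquad(r\le R). \tag{10}$$

Choose a constant $L$ so large that $\Lambda(Lr_*)G(Lr_*)\le c_0$ whenever $Lr_*\le1$. In that case Theorem 1 gives the upper bound. If $Lr_*>1$, the upper bound follows from $\mathrm{MSE}\le1$.

Summation over dyadic scales in (5) gives $\mathcal I(r)\lesssim p(r)/r^2$. Thus (9) implies $\mathrm{MSE}^*\ge r^2(cG(r)-C)$. By (10), the bracket is at least 1 when $r$ is a sufficiently small constant multiple of $r_*$. ■

### C. Poisson noise

Suppose now that, given $\mathbf x$, we observe independent Poisson counts $Y_j$ with means $\mu_j/\sigma^2$. Here $\mu_j=(A\mathbf x)_j+b$, the background satisfies $1/K\le b\le K$, and $\sigma\le1$. Put $y_j=\sigma^2Y_j-b$. Replace the first term of (2) by the scaled negative log-likelihood

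$$\sum_j\Delta\big(y_j+b,(A\mathbf z)_j+b\big),\qquad\Delta(u,\mu)=u\log(u/\mu)-u+\mu.$$

*Theorem 4:* Theorems 1–3 hold in this Poisson model, with different constants.

*Proof:* The Fisher matrix of the data is at most $K\sigma^{-2}A^\top A$, so Theorem 2 carries over. The variables $\xi_j=(y_j-(A\mathbf x)_j)/\sigma$ meet the assumptions of Lemmas 1 and 2.

A Poisson variable can be coupled to a Gaussian of the same mean and variance so that their mean squared difference is at most an absolute constant [15]. Given $\mathbf x$, we can thus write $\sigma\xi_j$ as a centered Gaussian of variance $\sigma^2\mu_j$ plus an error of mean square $O(\sigma^4)$, independently over $j$.

The squared residual of box-constrained least squares is the squared distance from $\sigma\boldsymbol\xi$ to $A([0,1]^n-\mathbf x)$. This is a convex function of the noise. By Jensen's inequality, raising all the Gaussian variances to $(1+b)\sigma^2$ increases its expectation. This change of noise level multiplies $G$ by at most $1+b$. Lemma 3 therefore shows that the least squares point $\mathbf z^\circ$ has $\varepsilon^2\lesssim p+\sigma^2\lesssim p$, where we used $\sigma^2\le r^2\lesssim p$. By Lemma 2, it also has $\rho\lesssim r$.

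Finally,

$$\frac{(u-\mu)^2}{2\max\{u,\mu\}}\le\Delta(u,\mu)\le\frac{(u-\mu)^2}{\mu}.$$

For $\mu\in[b,1+b]$, the two data terms are therefore comparable unless $u=y_j+b>2(1+b)$. On that event $(u-\mu)^2\le u^2\le4(\sigma\xi_j)^4$, which contributes only $O(\sigma^2)\lesssim p$ to $\varepsilon^2$. The proof of Theorem 1 now applies with $\mathbf z^\circ$ as the comparison point, and Theorem 3 follows as before. ■

## IV. Projected restoration with TV penalty

We return to Gaussian noise and take the penalty (3) with a fixed $\beta>0$. For $\lambda>0$, the function (2) has a unique minimizer $\tilde{\mathbf x}^\lambda$ over $\mathbb R^n$. Let $\bar{\mathbf x}^\lambda$ be its pixelwise projection onto $[0,1]$. In addition to Property A, we assume the following.

*Property B:*

1) The PSF is fixed and finitely supported. The fraction $\nu(t)$ of the frequency torus on which $|\hat k|\le t$ satisfies $\nu(t)\asymp t^\gamma\log^m(e/t)$ for $0<t\le1$, where $0<\gamma<2$ and $m\ge0$.
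2) The Poincaré inequality $\operatorname{Var}\psi(\mathbf x)\le K\,\mathbb E\|\nabla\psi(\mathbf x)\|^2$ holds for smooth $\psi$.

In this section, constants depend only on $K$, $\beta$ and the PSF.

Let $P_t$ be the orthogonal projection onto the frequencies with $a_l\le t$. The distribution of the $a_l$ converges uniformly to $\nu$, which is continuous because $|\hat k|^2$ is analytic and nonconstant. Using $\gamma<2$, we may therefore assume, for $N\ge N_0(\sigma)$, that

$$\operatorname{rank}P_t\asymp n\nu(t),\qquad V(t)\asymp\nu(t)\qquad(t\ge\sigma^2), \tag{11}$$

where $\nu(t)=1$ for $t\ge1$.

Write

$$t=\sqrt\lambda,\qquad\mathbf u=\tilde{\mathbf x}^\lambda-\mathbf x,\qquad\tilde{\mathbf e}=\mathbf y-A\tilde{\mathbf x}^\lambda.$$

These fields are stationary, so averages over pixels can be evaluated at pixel 0.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to 1 for $|v|\le1$ and to 0 for $|v|\ge2$. Define

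$$T(v)=(\chi(v)v,\ 1-\chi(v))\in\mathbb R^3,\qquad T_j=T(D_j\mathbf u).$$

Then $|T_j|\asymp\min\{|D_j\mathbf u|,1\}$.

*Lemma 4:* We have

$$\mathbb E\|\tilde{\mathbf e}\|^2\lesssim n(\sigma^2+t^2)V(t),\qquad \mathbb E|T_0-\mathbb ET_0|^2\lesssim(1+\sigma^2/t^2)V(t).$$

*Proof:* Let $W$ be block diagonal with blocks $\nabla^2\phi(D_j\tilde{\mathbf x}^\lambda)$, and set

$$B=tW^{1/2}D,\quad H=(A^\top A+B^\top B)^{-1},\quad S=AHA^\top,\quad S'=BHB^\top.$$

Both $S$ and $S'$ lie between 0 and $I$. Since $B^\top B\preceq Ct^2I$,

$$\operatorname{tr}S'=\operatorname{tr}(I-S)\lesssim nV(t),\qquad\|BHA^\top\|_F^2=\operatorname{tr}(S-S^2)\lesssim nV(t).$$

Differentiating the optimality equation

$$A^\top\tilde{\mathbf e}=t^2\nabla\mathcal J(\tilde{\mathbf x}^\lambda) \tag{12}$$

gives

$$\partial_\xi\tilde{\mathbf e}=\sigma(I-S),\quad\partial_x\tilde{\mathbf e}=AHB^\top B,\quad B\partial_\xi\mathbf u=\sigma BHA^\top,\quad B\partial_x\mathbf u=-S'B.$$

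Each of these matrices has squared Frobenius norm $O(n(\sigma^2+t^2)V(t))$.

The derivative of $T_j$ vanishes unless $|D_j\mathbf u|\le2$. In that case $|D_j\tilde{\mathbf x}^\lambda|\le2+\sqrt2$, so $W_j\succeq cI$. The Jacobian of $(T_j)_j$ therefore has squared Frobenius norm $O(n(1+\sigma^2/t^2)V(t))$.

Apply the Poincaré inequality to the product law of $(\mathbf x,\boldsymbol\xi)$. Summing the entries of (12) gives $\sum_j\tilde e_j=0$, so $\mathbb E\tilde{\mathbf e}=0$ by stationarity. Both bounds follow. ■

We now show that no smoothing parameter improves on the Wiener order. A small parameter leaves the amplified noise in place, and a larger one transfers the roughness of the image to the error.

*Theorem 5:* Assume Properties A and B. There are $c,\sigma_0>0$ such that, if $\pi(\{0,1\})\le c$, $\sigma\le\sigma_0$ and $N\ge N_0(\sigma)$, then

$$\inf_{\lambda>0}\mathrm{MSE}(\bar{\mathbf x}^\lambda)\ge c\,\nu(\sigma).$$

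*Proof:* It suffices to prove, uniformly in $\lambda$, that

$$\mathbb P\big(|u_0|\ge c'\sqrt{\nu(\sigma)}\big)\ge c' \tag{13}$$

for some $c'>0$. Indeed, the projected error at pixel 0 is at least $\min\{|u_0|,d(x_0)\}$ in absolute value. By (4), the event $d(x_0)\le c'\sqrt{\nu(\sigma)}$ has probability less than $c'/2$ when $\sigma$ and $\pi(\{0,1\})$ are small.

We choose small constants $c_1,c_2,c_3$, in this order.

*Case 1: $t<c_2\sigma$.* Put $t_1=c_1\sigma$ and

$$\mathbf g=\sigma A^{-1}(I-P_\sigma)\boldsymbol\xi,\quad\mathbf g'=\sigma A^{-1}(P_\sigma-P_{t_1})\boldsymbol\xi,\quad\mathbf b=A^{-1}(I-P_{t_1})\tilde{\mathbf e}.$$

The inverses act only on frequencies where $a_l>t_1$. Since $A\mathbf u=\sigma\boldsymbol\xi-\tilde{\mathbf e}$,

$$\mathbf u+\mathbf b=\mathbf g+\mathbf v,\qquad\text{where }\mathbf v=P_{t_1}\mathbf u+\mathbf g'.$$

The Gaussian vector $\mathbf g$ is independent of $\mathbf g'$ and has covariance at most $I$. By Property B, its pixel variance $s^2$ satisfies $s^2\asymp\nu(\sigma)$ for small $\sigma$ and large $N$.

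Let $\omega_i=-1$ if $v_i\ge0$, and $\omega_i=1$ otherwise. Given $\mathbf g'$, the vector $\boldsymbol\omega$ belongs to a fixed class of sign vectors of VC dimension at most $\operatorname{rank}P_{t_1}$. A class of sign vectors in $\mathbb R^n$ of VC dimension $m'$ has Gaussian width at most $C\sqrt{m'n}$ [16, Ch. 8]. By Jensen's inequality, this bound persists for covariance at most $I$. Hence

$$\mathbb E\,g_0\omega_0\lesssim\sqrt{\nu(c_1\sigma)}.$$

Choose $c_1$ so that $\mathbb E\,g_0\omega_0\le s/2$. Since $\mathbb E|g_0|>0.79s$,

$$\mathbb E\big[|g_0|;\ \omega_0\ne\operatorname{sign}g_0\big]\ge s/8.$$

On this event $|u_0+b_0|\ge|g_0|$. Discarding the part where $|g_0|<s/16$ and applying Cauchy–Schwarz gives

$$\mathbb P(|u_0+b_0|\ge s/16)\ge1/256.$$

By Lemma 4, $\mathbb Eb_0^2\lesssim c_1^{-2}\nu(c_2\sigma)$. Choose $c_2$ so that $\mathbb P(|b_0|\ge s/32)\le1/512$. This proves (13) in Case 1.

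*Case 2: $t\ge c_2\sigma$.* We construct a field correlated with $\nabla\mathcal J(\mathbf x)$ at the weak frequencies.

Let $\chi_0$ be a nonzero, nonnegative smooth function supported within $\eta\le1/4$ of $1/2$. Let $\varphi_i(\mathbf x)$ be the product of $\chi_0(x_j)$ over the $3\times3$ block centered at $i$, and put

$$\delta_i=-\partial_i\varphi_i-\varphi_i\big(f'(x_i)/f(x_i)-\partial_iU\big).$$

Integration by parts in $x_i$ gives $\mathbb E\,\delta_i\psi=\mathbb E\,\varphi_i\partial_i\psi$ for smooth $\psi$. In particular, $\delta_i$ has mean zero given the other pixels.

Consider the circulant matrix

$$\Gamma_{ij}=\mathbb E\,\delta_i\partial_j\mathcal J=\mathbb E\,\varphi_i\partial_i\partial_j\mathcal J.$$

Row $i$ of the Hessian of $\mathcal J$ involves only the block centered at $i$. On the support of $\varphi_i$ that block is nearly constant. Thus, in operator norm,

$$\Gamma=(\mathbb E\varphi_0)\big(\beta^{-1/2}D^\top D+O(\eta)\big).$$

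The frequencies with $|\hat k|\le1/2$ are bounded away from the origin, so $D^\top D$ is bounded below on them. Fix $\eta$ small enough that the eigenvalues of $\Gamma$ at these frequencies have real part at least a positive constant.

Each $\delta_i$ is bounded and depends only on nearby pixels. Split the grid into $O(1)$ classes of well-separated sites. Within a class, a product of $\delta$'s has mean zero if some index occurs only once. Consequently,

$$\mathbb E\Big(\sum_i\theta_i\delta_i\Big)^4\lesssim\|\boldsymbol\theta\|^4$$

for every deterministic $\boldsymbol\theta$. With $t_2=c_3\min\{t,1\}$, $c_3\le1/2$ and $\mathbf q=P_{t_2}\boldsymbol\delta$, it follows from (11) that

$$\mathbb E\langle\mathbf q,\nabla\mathcal J(\mathbf x)\rangle\gtrsim n\nu(t_2),\quad\mathbb E\|A\mathbf q\|^2\lesssim nt_2^2\nu(t_2),\quad\mathbb E|D_0\mathbf q|^4\lesssim\nu(t_2)^2. \tag{14}$$

Put $\zeta_j=\nabla\phi(D_j\tilde{\mathbf x}^\lambda)-\nabla\phi(D_j\mathbf x)$, so that $|\zeta_j|\lesssim|T_j|$. By (12),

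$$\langle\mathbf q,\nabla\mathcal J(\mathbf x)\rangle=t^{-2}\langle A\mathbf q,\tilde{\mathbf e}\rangle-\langle D\mathbf q,\boldsymbol\zeta\rangle.$$

By Lemma 4, (14) and the bound $\nu(t)\lesssim c_3^{-\gamma}\nu(t_2)$, the first term on the right has expectation at most

$$Cc_2^{-1}c_3^{1-\gamma/2}\,n\nu(t_2).$$

Choose $c_3$ so that this is at most half the lower bound in (14). All constants are now fixed. Writing $s^2=\nu(t)$, we have

$$\mathbb E\big[|D_0\mathbf q|\,|T_0|\big]\gtrsim s^2,\qquad\mathbb E|D_0\mathbf q|^4\lesssim s^4,\qquad\mathbb E|T_0-\mathbb ET_0|^2\lesssim s^2.$$

We claim that $\mathbb P(|T_0|\ge cs)\ge c$. This is clear if $\mathbb P(|T_0|\ge s)\ge1/2$. Otherwise, Chebyshev's inequality gives $|\mathbb ET_0|\lesssim s$, so $\mathbb E|T_0|^2\lesssim s^2$. Hölder's inequality then gives, for every $\tau>0$,

$$s^2\lesssim\tau s^2+s^2\,\mathbb P(|T_0|\ge\tau s)^{1/4}.$$

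A small $\tau$ proves the claim.

Finally, $|T_0|\lesssim|D_0\mathbf u|$, and $D_0\mathbf u$ involves only three pixels. Stationarity and $s^2\gtrsim\nu(\sigma)$ give (13). ■

## V. Results

We now compare the methods in the setting of Section IV. Constants may also depend on $\pi$.

*Corollary 1:* Assume Properties A and B, Gaussian noise, and $p(r)\asymp r^\alpha$. For small $\sigma$ and $N\ge N_0(\sigma)$, the following hold.

1) If $0<\alpha<2$, then
$$\mathrm{MSE}(\hat{\mathbf x}^0)\asymp\mathrm{MSE}^*\asymp\nu(\sigma)^\theta,\qquad\theta=\frac4{4-(2-\alpha)(2-\gamma)}>1,$$
whereas $\mathrm{MSE}(\bar{\mathbf x}^\lambda)\gtrsim\nu(\sigma)$ for all $\lambda>0$.

2) If $\alpha=0$, so that a positive fraction of pixels is saturated, then
$$\sigma^2\lesssim\mathrm{MSE}^*\le\mathrm{MSE}(\hat{\mathbf x}^0)\lesssim\sigma^2\log^C(1/\sigma).$$
If $\pi(\{0,1\})$ is below the constant of Theorem 5, then $\mathrm{MSE}(\bar{\mathbf x}^\lambda)\gtrsim\nu(\sigma)$ for all $\lambda>0$.

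3) If $\alpha>2$, then $\mathrm{MSE}^*\asymp\nu(\sigma)$, and a linear filter attains this order.

*Proof:* For 1), take $r=\nu(\sigma)^{\theta/2}$. Then $t=\sigma\sqrt{p(r)}/r$ is a positive power of $\sigma$, up to logarithms. Therefore

$$V(t)\asymp\nu(\sigma)r^{\gamma(\alpha/2-1)}=r^\alpha.$$

So $G(r)\asymp1$, and (10) gives $r_*\asymp r$. Apply Theorems 3 and 5.

For 2), take $r=\sigma\log^L(1/\sigma)$ with $L>4/\gamma$. Then $G(r)\lesssim(\sigma/r)^{\gamma/2}$, so $\Lambda(r)G(r)\le c_0$ for small $\sigma$. Apply Theorems 1, 2 and 5.

For 3), the integral $\int d^{-2}\,d\pi$ is finite. Letting $r\to0$ in (9) gives $\mathrm{MSE}^*\gtrsim V(\sigma)$. The Poincaré inequality gives $\operatorname{Cov}\mathbf x\preceq KI$, and $\mathbb E\mathbf x$ is a constant image. Hence the filter $(A^\top A+\sigma^2I)^{-1}A^\top\mathbf y$ has error $O(V(\sigma)+\sigma^4)=O(\nu(\sigma))$. ■

Define the PSNR as $-10\log_{10}\mathrm{MSE}$. In case 1), the constrained PSNR is then at least $\theta$ times the projected PSNR, minus a constant.

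Uniform horizontal motion over two or more pixels has $(\gamma,m)=(1,0)$. A uniform square blur has $(\gamma,m)=(1,1)$.

Independent pixels satisfy Properties A and B when $\pi$ is a symmetric beta law, or a mixture of the uniform law with an atom at 0. In both cases the one-dimensional Poincaré inequality tensorizes.

The Bayesian model behind [1] is also covered. Take $\pi$ uniform and $U=\lambda_0\mathcal J$, with $\lambda_0\ge0$ and $\beta>0$ fixed. Property A holds with $p(r)=r$. We verify the Poincaré inequality by the standard Bochner argument; compare [17].

Let $\mathcal L=\sum_i(\partial_i^2-\partial_iU\,\partial_i)$ on the cube, with Neumann conditions. For a cosine polynomial $\psi$, integration by parts has no boundary terms and gives

$$\mathbb E(\mathcal L\psi)^2=\mathbb E\|\nabla^2\psi\|_F^2+\mathbb E\,\nabla\psi^\top\nabla^2U\,\nabla\psi\ge\sum_i\mathbb E(\partial_i^2\psi)^2\ge c\,\mathbb E\|\nabla\psi\|^2.$$

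The first inequality uses the convexity of $U$. The second uses (4) and the fact that $\partial_i\psi$ vanishes at $x_i=0$. Cosine polynomials are dense in the domain of $\mathcal L$, so the inequality holds for its eigenfunctions. The spectral gap is therefore at least $c$, independently of $n$.

In this model the maximum a posteriori restoration has $\lambda=\lambda_0\sigma^2$, which lies in the range of Theorem 3. Table I lists the resulting rates for horizontal motion blur.

**Table I.** Orders of the MSE for horizontal motion blur, small Gaussian noise and large images.

| Image law | Best possible | Box-constrained | Projected TV, any $\lambda>0$ |
|---|---|---|---|
| Smoothed TV prior | $\sigma^{4/3}$ | $\sigma^{4/3}$ | at least $\sigma$ |
| Independent Beta$(\alpha,\alpha)$, $0<\alpha<2$ | $\sigma^{4/(2+\alpha)}$ | $\sigma^{4/(2+\alpha)}$ | at least $\sigma$ |
| Independent uniform with a small atom at 0 | $\sigma^2$ up to logarithms | $\sigma^2$ up to logarithms | at least $\sigma$ |

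## VI. Conclusion

For the random fields studied here, the value of a box constraint is determined by the spectrum of the blur and the tails of the gray-level histogram. Under (5) and (6), constrained maximum likelihood attains the Bayes error up to a constant, without knowing the image law. Under the additional assumptions of Section IV, projected TV restoration loses a power of the noise level. When the histogram tails are thin, no method gains more than a constant factor over a linear filter. This gives a theoretical counterpart to both the large and the negligible gains observed in [1].

The constants have not been optimized, so the results do not predict a numerical gain for a particular test image. Logarithmic gaps remain for exactly saturated pixels. The lower bound for projection requires $\beta>0$ and a small saturated fraction. We have not treated the borderline case $\alpha=2$, salt-and-pepper noise, or images with large, exactly flat regions.
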